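# The Inference Cost of Training Large Margin Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are usually trained by solving an inference problem for every example. Large margin Boltzmann machines were proposed to avoid this cost. We determine, up to factors polynomial in the number $K$ of labels, how much of it can be avoided on worst-case separable data. Let $D$ be the squared ratio of radius to margin and $\varepsilon$ the target error. The structured perceptron makes $O(D/\varepsilon)$ inference calls. We prove that, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, every polynomial-time learner that outputs an efficiently computable score needs $D/(\varepsilon K^{O(1)})$ calls. The bound holds on every family of label graphs of treewidth $K^{\Omega(1)}$, for sufficiently large, polynomially bounded $D$ and $1/\varepsilon$, and with any polynomial number of examples.

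Hidden units change the answer. We give a pairwise machine with $O(K^2D/\varepsilon)$ hidden units whose weights are written down from the data without inference, and whose exact MAP prediction has error at most $\varepsilon$. Under the same hardness assumption, on the same graphs, and for polynomially bounded integer weights, $D/K^{O(1)}$ hidden units are necessary already at a small constant error. A similar construction learns every fully visible Boltzmann machine in total variation at nearly the minimax rate. Neither construction makes prediction or sampling tractable.

## 1 Introduction

Learning in Boltzmann machines [Hinton and Sejnowski, 1983] has always relied on inference. Maximum likelihood needs the partition function. The *structured perceptron* [Collins, 2002] and *structural support vector machines* (SSVMs) [Taskar *et al.*, 2004; Tsochantaridis *et al.*, 2004] need the highest scoring labeling, known as the MAP labeling. On general graphs both problems are NP-hard, and training solves them many times.

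There are two main responses. One is to approximate inference, which can destroy the learning guarantee [Kulesza and Pereira, 2007]. The other is to train on local constraints, in the manner of pseudo-likelihood. The *large margin Boltzmann machine* (LMBM) of Miao and Rao [2009] takes this route. It needs no inference during training, but its generalization bound is divided by a threshold $T$ that vanishes when labels interact strongly. Miao and Rao ask whether hidden variables would give a better approximation. Sontag *et al.* [2010] show that local constraints are consistent when the input distribution is rich enough, so that data can sometimes replace inference.

Earlier hardness results concern fitting the weights of the given model to a sample or to moments [Sontag *et al.*, 2010; Bresler *et al.*, 2014; Montanari, 2015]. They leave open whether a few well-chosen inference calls would be enough. They also do not cover learners that predict with a different score, as the LMBM does.

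In this paper we ask how much inference learning requires. Write $K$ for the number of labels, $D$ for the squared ratio of radius to margin, and $\varepsilon$ for the expected error. Our lower bounds assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$, which holds unless the polynomial hierarchy collapses. They concern worst-case separable distributions on label graphs of treewidth $K^{\Omega(1)}$, such as complete graphs and grids, with $D$ and $1/\varepsilon$ in the ranges stated in Section 5. We prove the following.

1. A polynomial-time learner that outputs an efficiently computable score must exchange $\Omega(D/(K^2\varepsilon))$ bits with its inference oracle, whatever that oracle computes (Theorem 5.1). So the perceptron's $O(D/\varepsilon)$ calls are optimal up to a polynomial in $K$, and no polynomial amount of extra data changes this.
2. With $O(K^2)$ hidden units per example, training needs no inference. Under exact MAP prediction the machine satisfies an SSVM-type generalization bound, with no threshold $T$, on every graph and every distribution (Theorems 3.2 and 4.1).
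3. At a small constant error and with polynomially bounded integer weights, the resulting number of hidden units is optimal up to a polynomial in $K$ (Theorem 5.2).
4. Hidden units also remove the partition function from the training of a density estimate, with no restriction on the weights of the target (Theorem 4.2).

The first result is the main one. To our knowledge it is the first lower bound on inference calls in structured learning that grows as $D/\varepsilon$ and applies to learners with full access to the examples and the model.

## 2 Boltzmann Machines

**Definition 2.1.** Let $\Gamma$ be a graph on $K$ labels. For $\mathbf x\in\{-1,0,1\}^n$ and $\mathbf y\in\{-1,1\}^K$, the feature vector $\mathbf f(\mathbf x,\mathbf y)$ lists all $y_i$, all $y_iy_j$ with $ij\in\Gamma$, and all $y_ix_k$. The conditional *Boltzmann machine* (BM) with weights $\mathbf w$ is $\Pr(\mathbf y|\mathbf x)\propto e^{\mathbf w\cdot\mathbf f(\mathbf x,\mathbf y)}$.

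A distribution $P$ on pairs $(\mathbf x,\mathbf y)$ is *$(R,B)$-separable* if there is a $\mathbf w$ with $\|\mathbf w\|\le B$ such that, almost surely, $\|\mathbf f(\mathbf x,\mathbf y)\|\le R$ and

$$\mathbf w\cdot\big(\mathbf f(\mathbf x,\mathbf y)-\mathbf f(\mathbf x,\mathbf y')\big)\ge1\quad\text{for all }\mathbf y'\ne\mathbf y.\tag{1}$$

We call $P$ a *task of complexity at most $D$* if $R^2B^2\le D$. The norm $\|\mathbf f(\mathbf x,\mathbf y)\|$ does not depend on $\mathbf y$, and we take $R^2$ to be an integer at most $K^2+Kn$. A family $(\Gamma_K)$ is *wide* if, for some $\eta>0$, $\Gamma_K$ has treewidth at least $K^\eta$ for all large $K$.

A *learner* is a randomized algorithm that receives $\Gamma,n,R,B,\varepsilon$ and independent examples from $P$. It runs in time polynomial in $K,n,D,1/\varepsilon$. It *reaches error $\varepsilon$* if its output errs on a fresh example with probability at most $\varepsilon$, averaged over training.

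The learner may query an *oracle*. This is any fixed function of the queries so far and of the oracle's own random coins, and it need not be computable. The *transcript* is the sequence of queries and answers in a prefix-free encoding. Oracles for marginals, partition functions and samples all fit this definition. A *MAP call* submits rational weights on the vertices and edges of $\Gamma$ and receives the lexicographically first labeling of maximal score.

We consider two kinds of output.

- An *evaluable* output is a circuit computing an integer score $g(\mathbf x,\mathbf y)$. It errs unless the true labeling is the unique maximizer. Lexicographic tie-breaking can be built into $g$.
- An output of *width $r$* is a circuit $E$ mapping $\mathbf x$ to $r$ bits, followed by an arbitrary map from those bits to labelings. The second map may have any computational cost.

### 2.1 Relationship to Other Models

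Evaluable outputs include fully visible BMs, explicitly listed higher order cliques, neural energy functions, and the negated sum of hinge losses with which the LMBM predicts.

A *machine with $H$ hidden units* has a score of degree two in $(\mathbf x,\mathbf y,\mathbf h)$, where $\mathbf h\in\{-1,1\}^H$, with no restriction on its graph. It maximizes over $(\mathbf y,\mathbf h)$, and it errs if some maximizer has the wrong $\mathbf y$. The input acts only through the $K+H$ fields it induces. If the weights are integers bounded by $W$, the machine therefore has width

$$r=(K+H)\lceil\log_2(2nW+1)\rceil.\tag{2}$$

We use the following standard encoding of circuits [Rosenberg, 1975].

**Remark 2.2.** For a Boolean circuit of AND gates and negations, there is a quadratic *penalty* $\Pi$ in the inputs and gate values that takes nonnegative integer values and vanishes exactly when all gate values are correct. It has $O(1)$ terms with bounded coefficients per gate.

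*Proof.* For bits $\alpha,\beta,o$, the expression $\alpha\beta-2(\alpha+\beta)o+3o$ is zero if $o=\alpha\beta$ and a positive integer otherwise. Write a negation as $1-\alpha$ and sum over the gates. □

In $\pm1$ variables, $4\Pi$ has integer coefficients.

## 3 Large Margin Boltzmann Machines with Hidden Units

An SSVM uses inference to find a competing labeling for each example. We make these competitors part of the machine. Given examples $(\mathbf x_l,\mathbf y_l)_{l\le N}$, introduce hidden labelings $\mathbf h_1,\dots,\mathbf h_N\in\{-1,1\}^K$ and define

$$\begin{aligned}
\mathbf w(\mathbf h)&=\sum_l\big(\mathbf f(\mathbf x_l,\mathbf y_l)-\mathbf f(\mathbf x_l,\mathbf h_l)\big),\\
k(\mathbf h)&=\#\{l:\mathbf h_l\ne\mathbf y_l\},\\
F(\mathbf h)&=(2R^2+1)\,k(\mathbf h)-\tfrac12\|\mathbf w(\mathbf h)\|^2 .
\end{aligned}$$

The prediction for a new input $\mathbf x$ is given by:

**Optimization Problem 3.1.**

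$$\max_{\mathbf y,\mathbf h}\quad(4NR^2+1)\,F(\mathbf h)+\mathbf w(\mathbf h)\cdot\mathbf f(\mathbf x,\mathbf y).$$

The entries of $\mathbf w(\mathbf h)$ are even, so $F$ is an integer. When $\|\mathbf f(\mathbf x,\mathbf y)\|\le R$, the last term has absolute value at most $2NR^2$. Hence in every solution $\mathbf h$ maximizes $F$, and $\mathbf y$ maximizes $\mathbf w(\mathbf h)\cdot\mathbf f(\mathbf x,\mathbf y)$.

**Theorem 3.2.** *There is a machine with $O(NK^2)$ hidden units whose maximizers, restricted to $(\mathbf y,\mathbf h_1,\dots,\mathbf h_N)$, are the solutions of O.P. 3.1. Its weights are integers bounded by a polynomial in $N,K,n$. They are computed in polynomial time without an oracle.*

*Proof.* Add circuits that compute the products $h_{li}h_{lj}$, $y_iy_j$ and $h_{li}y_i$, and the indicators $\mathbf 1(\mathbf h_l\ne\mathbf y_l)$. They have $O(NK^2)$ gates, and each gate becomes a hidden unit.

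In these units $k(\mathbf h)$ and $\mathbf w(\mathbf h)$ are affine, so $F$ is quadratic. The part of $\mathbf w(\mathbf h)\cdot\mathbf f(\mathbf x,\mathbf y)$ that does not involve $\mathbf x$ is also quadratic. The remaining part is

$$\sum_{l,i}(\mathbf x_l\cdot\mathbf x)\,(y_{li}y_i-h_{li}y_i),$$

which is bilinear in the inputs and the units, since $\mathbf x_l$ and $\mathbf y_l$ are constants.

Over all assignments of the units, this quadratic is bounded in absolute value by an integer $M$ polynomial in $N,K,n$. Subtract $(2M+1)\Pi$, which forces correct gate values in every maximizer, and multiply by 4. □

The machine can also be run with the LMBM prediction rule. Halve every weight that joins two non-input units, and take the margin parameter $\gamma$ larger than every local field. The sum of the hinge losses over the non-input units is then a constant minus the original score.

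### 3.1 Relation to Other Large Margin Methods

The function $F$ is an SSVM dual objective restricted to integer points. The connection between this dual and perceptron bounds is known [Shalev-Shwartz and Singer, 2007]. It is also known that adaptive NP queries can be merged into one optimization problem with exponentially large weights [Krentel, 1988]. Here small weights and one hidden labeling per example are enough.

The construction moves the work of training into a single, larger inference problem. Section 5 shows that this work cannot be removed.

For comparison, recall the structured perceptron [Collins, 2002]. On a task of complexity at most $D$, one pass through $N$ examples makes $N$ MAP calls and at most $4D$ mistakes. A uniformly chosen iterate has expected error at most $4D/N$. So $\lceil4D/\varepsilon\rceil$ calls suffice without hidden units.

## 4 Generalization Bounds

Define the structured hinge loss and its expectation by

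$$\ell(\mathbf v;\mathbf x,\mathbf y)=\max_{\mathbf y'\ne\mathbf y}\big[1-\mathbf v\cdot(\mathbf f(\mathbf x,\mathbf y)-\mathbf f(\mathbf x,\mathbf y'))\big]_+,\qquad\mathcal L(\mathbf v)=\mathbb E_P\,\ell(\mathbf v;\mathbf x,\mathbf y).$$

**Theorem 4.1.** *Let $P$ be any distribution with $\|\mathbf f\|\le R$ almost surely. For every $\mathbf v$, the machine of Theorem 3.2 has expected error at most*

$$\mathcal L(\mathbf v)+\sqrt{\frac{6R^2\|\mathbf v\|^2\mathcal L(\mathbf v)}{N+1}}+\frac{6R^2\|\mathbf v\|^2}{N+1}.$$

*On a task of complexity at most $D$, its expected error is at most $6D/(N+1)$.*

*Proof.* We use the leave-one-out method [Vapnik and Chervonenkis, 1974]. Draw $N+1$ examples. Let $\mathbf h^*$ maximize $F$ on all of them, with value $F^*$, and put $k=k(\mathbf h^*)$.

Suppose $\mathbf h^*_l=\mathbf y_l$. Deleting example $l$ is the same as fixing $\mathbf h_l=\mathbf y_l$, so the maximum of $F$ on the other examples is still $F^*$. Suppose the machine built from them has a solution $(\hat{\mathbf y},\mathbf h)$ at $\mathbf x_l$ with $\hat{\mathbf y}\ne\mathbf y_l$. Put $\boldsymbol\Delta=\mathbf f(\mathbf x_l,\mathbf y_l)-\mathbf f(\mathbf x_l,\hat{\mathbf y})$. Then $F(\mathbf h)=F^*$, $\mathbf w(\mathbf h)\cdot\boldsymbol\Delta\le0$ and $\|\boldsymbol\Delta\|\le2R$. Extending $\mathbf h$ by $\mathbf h_l=\hat{\mathbf y}$ gives the value

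$$F^*+2R^2+1-\mathbf w(\mathbf h)\cdot\boldsymbol\Delta-\tfrac12\|\boldsymbol\Delta\|^2\ge F^*+1,$$

a contradiction. So there are at most $k$ leave-one-out errors, and by symmetry the expected error is at most $\mathbb Ek/(N+1)$.

Since $F^*\ge0$, we have $\|\mathbf w(\mathbf h^*)\|^2\le6R^2k$. Let $S$ be the total hinge loss of $\mathbf v$ on the $N+1$ examples, and let $a=6R^2\|\mathbf v\|^2$. Then

$$k-S\le\mathbf v\cdot\mathbf w(\mathbf h^*)\le\sqrt{ak}.$$

This gives $\sqrt k\le\sqrt a+\sqrt S$, and hence $k\le S+\sqrt{aS}+a$. Take expectations and apply Jensen's inequality. □

The same device applies to density estimation. Take $n=0$, let $d$ be the number of features, and write $p_{\mathbf w}$ for the BM with weights $\mathbf w$.

**Theorem 4.2.** *Given $N$ independent samples from any distribution $P$ on $\{-1,1\}^K$, one can write down in polynomial time a BM with $O(Nd)$ hidden units and polynomially bounded integer weights whose visible marginal $q$ satisfies*

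$$\mathbb E\,\mathrm{TV}(q,P)\le\inf_{\mathbf w}\sqrt{2\,\mathrm{KL}(P\|p_{\mathbf w})}+\sqrt{\frac{d\ln(N+1)}{2N}}+e^{-N}.$$

*Proof.* Let $\mathbf t=\sum_l\mathbf f(\mathbf y_l)$. Use $N$ labelings $\mathbf h_l$, of which $\mathbf h_1$ is visible, together with gates computing their features. There are $U=O(Nd)$ units in all. Give them the score

$$-4(U+N)\Big(\big\|\textstyle\sum_l\mathbf f(\mathbf h_l)-\mathbf t\big\|^2+\Pi\Big),$$

where the features are read from the gates. The states of score zero correspond one-to-one to the nonempty set $\Omega_{\mathbf t}=\{\mathbf h:\sum_l\mathbf f(\mathbf h_l)=\mathbf t\}$. The other states have total weight at most $2^Ue^{-4(U+N)}\le e^{-N}$. So $q$ is within $e^{-N}$ of the first marginal $q_{\mathbf t}$ of the uniform law on $\Omega_{\mathbf t}$.

For every $\mathbf w$, this uniform law is $p_{\mathbf w}^{\otimes N}$ conditioned on $\Omega_{\mathbf t}$. As in [Csiszár, 1984], superadditivity of relative entropy with respect to a product measure gives

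$$N\,\mathrm{KL}(q_{\mathbf t}\|p_{\mathbf w})\le-\ln p_{\mathbf w}^{\otimes N}(\Omega_{\mathbf t}).$$

The expectation of the right side is the entropy of $\mathbf t$ plus the divergence between its laws under $P$ and $p_{\mathbf w}$. This is at most $d\ln(N+1)+N\,\mathrm{KL}(P\|p_{\mathbf w})$. Apply Pinsker's inequality to $\mathrm{TV}(q_{\mathbf t},p_{\mathbf w})$ and to $\mathrm{TV}(p_{\mathbf w},P)$, and then Jensen's inequality. □

When $P$ is a BM, this is within $O(\sqrt{\log N})$ of the minimax rate [Devroye *et al.*, 2020]. Efficient learners that output fully visible machines use assumptions on the target. For example, the sample size in [Klivans and Meka, 2017] is exponential in the $\ell_1$ norm of the weights at a unit. Copies coupled through a moment constraint are used in molecular simulation [Roux and Weare, 2013]. Theorem 4.2 does not provide an efficient sampler; see [Risteski and Vuong, 2026] for that problem.

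## 5 Lower Bounds on Inference Calls and Hidden Units

In this section $(\Gamma_K)$ is wide, $D=D(K)$ and $1/\varepsilon=1/\varepsilon(K)$ are bounded by polynomials in $K$, and $c>0$ is a sufficiently small absolute constant.

**Theorem 5.1.** *Let $D\ge K^4/c$ and $\varepsilon\le c$. Suppose that, for all large $K$, a learner with evaluable output reaches error $\varepsilon$ on every task of complexity at most $D$, with transcripts of at most*

$$\frac{cD}{K^2\varepsilon}$$

*bits. Then $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

**Theorem 5.2.** *Let $D\ge K^5/c$. Suppose that, for all large $K$, a learner reaches error $10^{-3}$ on every task of complexity at most $D$, receives at most $t$ bits of prefix-free oracle answers, and has output of width $r$, where*

$$t+r\le cD/K^4.$$

*Then $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

The idea is that an example shows which labeling won, but not whether it had a rival. Only examples with a rival carry information about the unknown weights, and we arrange that detecting a rival is NP-hard.

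The proof of Theorem 5.1 builds on lower bounds for instance compression [Fortnow and Santhanam, 2011; Dell and van Melkebeek, 2014], in particular on Drucker's [2015] observation that a short message is insensitive to most of its independent inputs. We must also handle interaction, two-sided error, and a sample that contains many informative examples for each weight.

### 5.1 Tools from Complexity Theory

Let $\mathcal S_0,\mathcal S_1\subseteq\{0,1\}^\kappa$ be the padded encodings of Boolean circuits with no satisfying assignment and with exactly one, respectively. A *test* is a nondeterministic circuit. Polynomial bounds in this section are in $\kappa$ and do not depend on the distributions $\nu_0,\nu_1$ below.

**Lemma 5.3.** *Suppose that for all large $\kappa$, and all distributions $\nu_0$ on $\mathcal S_0$ and $\nu_1$ on $\mathcal S_1$, there is a test of polynomial size on some number $N$ of instances such that*

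$$\Pr_{\nu_0^{\otimes N}}(\text{accept})-\Pr_{\nu_1^{\otimes N}}(\text{accept})\ge\tfrac15.$$

*Then $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

*Proof.* Replace $\nu_0$ by $\nu_1$ one coordinate at a time, and fix the other coordinates by averaging. This gives a test on one instance with advantage at least $\theta=1/\mathrm{poly}(\kappa)$, in the same direction.

We apply the minimax theorem, as in [Impagliazzo, 1995]. One player picks $(z_0,z_1)\in\mathcal S_0\times\mathcal S_1$, and the other picks a test $C$ of the given size and receives $C(z_0)-C(z_1)$. The expected payoff depends only on the marginals of $z_0$ and $z_1$. So there is a distribution on tests with $\mathbb EC(z_0)-\mathbb EC(z_1)\ge\theta$ for every pair.

By Hoeffding's inequality, some list of $O(\kappa/\theta^2)$ tests approximates every $\mathbb EC(z)$ within $\theta/3$. Accept when the number of accepting tests reaches a suitable threshold. This is again a nondeterministic circuit, and it accepts all of $\mathcal S_0$ and none of $\mathcal S_1$.

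The reduction of Valiant and Vazirani [1986], repeated and with its coins fixed as advice, maps a formula to polynomially many circuits. They all lie in $\mathcal S_0$ if the formula is unsatisfiable, and at least one lies in $\mathcal S_1$ otherwise. Requiring all of them to be accepted puts unsatisfiability in $\mathsf{NP/poly}$. □

It is enough to construct a test with random advice, since the advice can be fixed by averaging. The advice need not be efficiently samplable.

A promise problem with a constant-round interactive proof is in $\mathsf{AM}$ [Goldwasser and Sipser, 1986]. It therefore has tests of polynomial size that accept all yes-instances and reject all no-instances. We use two such problems.

**(A)** Given a circuit and a number $p>0$, accept if the circuit accepts at least a fraction $p/2$ of its inputs, and reject if the fraction is at most $p/4$. This is the set lower bound protocol of Goldwasser and Sipser.

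**(B)** Given a circuit $E$ and a one-bit circuit $\chi$ on a uniform input $\mathbf u$, let $A=\max_\psi\Pr(\psi(E(\mathbf u))=\chi(\mathbf u))$, the maximum being over all functions $\psi$. Accept if $A\ge0.98$, and reject if $A\le0.96$. The verifier sends $E(\mathbf u)$ for many independent private $\mathbf u$ and checks that the prover names $\chi(\mathbf u)$ in at least 97% of the cases.

### 5.2 Tasks with Rival Labelings

Inputs will have the form $\mathbf x=(z^+,z^-,\mathbf u)$, with $z^\pm\in\{0,1\}^\kappa$ and $\mathbf u\in\{-1,0,1\}^m$. Write $z=(z^+,z^-)$. One designated label, the *side* $s\in\{+1,-1\}$, selects one of the two instances.

**Lemma 5.4.** *There is an integer $a\ge1$ such that the following holds for large $\kappa$ and $K=\kappa^a$. Whenever $z^s\in\mathcal S_1$, there is a labeling $\mathbf y^s(z)$ with side $s$, computable by a polynomial-size circuit from $z$, $s$ and the satisfying assignment of $z^s$. For all $\mathbf v\in\mathbb R^m$ and $\Lambda\ge1$, there are weights on $\Gamma_K$ with*

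$$\|\mathbf w\|^2\le O(\Lambda^2K^2)+\|\mathbf v\|^2$$

*under which $(\mathbf x,\mathbf y^s(z))$ satisfies (1), provided that $|\mathbf v\cdot\mathbf u|\le\Lambda$, that $z^s\in\mathcal S_1$, and that either*

- *$z^{-s}\in\mathcal S_0$, or*
- *$z^{-s}\in\mathcal S_1$ and $s\,\mathbf v\cdot\mathbf u\ge1$.*

*The constant in $O(\cdot)$ is absolute.*

*Proof.* Consider a circuit that reads $z$, $s$ and an assignment padded with zeros, and checks that the assignment satisfies $z^s$. Write it as a 3-CNF formula with one variable per gate. By Lichtenstein's crossover construction, in the parsimonious form of [Hunt *et al.*, 1998], we can add polynomially many variables so that the variable–clause incidence graph is planar. Each satisfying assignment extends uniquely and efficiently, and no new ones arise.

Replace each clause $\alpha\vee\beta\vee\gamma$ by a new bit $o$, the gate penalty for $o=\alpha\vee\beta$, and the penalty $(1-o)(1-\gamma)$. The bit $o$ takes the place of the clause vertex, and the edge $\alpha\beta$ is drawn beside the path $\alpha,o,\beta$. A shorter clause is replaced by the product of its negated literals. The resulting quadratic penalty has a planar interaction graph. The bits of $z$ will be inputs, and all other variables will be labels.

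Every planar graph on $j$ vertices is a minor of a grid of side $O(j)$ [Robertson *et al.*, 1994]. That grid is a minor of every graph whose treewidth exceeds a fixed polynomial in $j$ [Chekuri and Chuzhoy, 2016]. For large $a$, our planar graph is thus a minor of $\Gamma_K$. (Grid minors are used in this way for inference in [Chandrasekaran *et al.*, 2008].) Represent each variable by its branch set, penalize disagreement along a spanning tree of that set, and penalize each unused label unless it equals $-1$.

The total penalty $\Pi$ is a nonnegative integer and has $O(K)$ terms with bounded coefficients. Its zeros correspond one-to-one to pairs consisting of a side $s$ and a satisfying assignment of $z^s$. This defines $\mathbf y^s(z)$.

Use the score $-3\Lambda\Pi+s\,\mathbf v\cdot\mathbf u$. Up to terms that depend only on $\mathbf x$, it equals $\mathbf w\cdot\mathbf f$ for a $\mathbf w$ of the stated norm. The labeling $\mathbf y^s(z)$ scores at least $-\Lambda$, while labelings with $\Pi\ge1$ score at most $-2\Lambda$. Another zero of $\Pi$ exists only in the second case, where it loses by $2s\,\mathbf v\cdot\mathbf u\ge2$. □

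We call $z^{-s}$ the *rival*, and call the example *contested* if the rival lies in $\mathcal S_1$. In both proofs below, $s$ is uniform and independent of $\mathbf u$, the instance $z^s$ is drawn from $\nu_1$, and the label is $\mathbf y^s(z)$. The rival is drawn independently from $\nu_1$ or $\nu_0$, according to whether the example is to be contested. For all these inputs

$$\|\mathbf f\|^2\le3K^2+K\|\mathbf u\|^2.\tag{3}$$

We fix $\nu_0,\nu_1$ and construct the test required by Lemma 5.3. Let $N=\mathrm{poly}(\kappa)$ bound the number of examples that the learner reads.

### 5.3 Proof of Theorem 5.1

Put $m=\lfloor D/(8K^2)\rfloor$ and $L=\lfloor1/(160\varepsilon)\rfloor$. For small $c$ we have $L\ge200$, and every transcript has at most $t\le mL/400$ bits.

*The tasks.* For each $j\in[m]$, choose $\sigma_j\in\{0,1\}$, $b_j\in\{\pm1\}$ and $k_j\in[L]$, uniformly and independently. Each example is assigned a uniform *group* $(j,s,k)\in[m]\times\{\pm1\}\times[L]$. It has side $s$, and $\mathbf u$ is the $j$-th unit vector. It is contested exactly when $\sigma_j=1$ and $(s,k)=(b_j,k_j)$. The learner does not see $k$.

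Apply Lemma 5.4 with $\mathbf v=\mathbf b$ and $\Lambda=1$. Each of these tasks is separable with $R^2=4K^2$ and $B^2=2m$, because $m$ exceeds a large multiple of $K^2$. Its complexity is therefore at most $D$.

Draw a separate pair $\tilde z\sim\nu_1^{\otimes2}$. Given the learned score $g$, evaluate it on the input formed by $\tilde z$ and the $j$-th unit vector. Set $\beta_j=+1$ if it strictly prefers $\mathbf y^+(\tilde z)$ to $\mathbf y^-(\tilde z)$, and $\beta_j=-1$ otherwise. If $\beta_j\ne b_j$, then $g$ errs on the corresponding contested example. For uniform $j$ this gives

$$\Pr(\beta_j\ne b_j\mid\sigma_j=1)\le4L\varepsilon\le\tfrac1{40}.\tag{4}$$

*The transcript is insensitive to a typical group.* Give each training example two independent candidate rivals, numbered 0 and 1, both drawn from the distribution its group prescribes. Let $\omega$ collect everything drawn so far, together with the coins of the learner and the oracle.

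Let $\mathbf e$ be a uniform string with one bit per group. In group $i$, use the candidates numbered $e_i$. For every $\mathbf e$ this produces a correctly distributed sample. For fixed $\omega$, the transcript $\tau$ and the guesses $\beta_j$ are functions of $\mathbf e$.

Let $G_j$ be the set of the $2L$ groups with first coordinate $j$. Fix $\omega$ and measure mutual information in bits. Independence of the $e_i$ gives

$$\sum_jI(\tau;\mathbf e_{G_j})\le t,\qquad\sum_{i\in G_j}I(\tau,\beta_j;e_i)\le I(\tau;\mathbf e_{G_j})+1.$$

Now choose $j$ uniformly, condition on $\sigma_j=0$, and put $i=(j,b_j,k_j)$. The conditioning event has probability $1/2$, so $\mathbb E\,I(\tau;\mathbf e_{G_j})\le2t/m$. Under this conditioning, $(b_j,k_j)$ is independent of the function $\mathbf e\mapsto(\tau,\beta_j)$. Hence

$$\mathbb E\,I(\tau,\beta_j;e_i)\le\frac{2t/m+1}{2L}\le\frac1{200}.$$

Let $Q_0$ and $Q_1$ be the laws of $(\tau,\beta_j)$ given $e_i=0$ and given $e_i=1$, for fixed $\omega$ and $j$. Pinsker's inequality gives $\mathrm{TV}(Q_0,Q_1)^2\le2I(\tau,\beta_j;e_i)$, so

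$$\mathbb E\,\mathrm{TV}(Q_0,Q_1)\le\tfrac1{10}.\tag{5}$$

*The test.* The input is a list $\zeta$ of $N$ instances. For each example $l$ in group $i$, the instance $\zeta_l$ serves as candidate 1. The advice consists of:

- the index $j$ and the rest of $\omega$, drawn conditionally on $\sigma_j=0$;
- the satisfying assignments needed to compute the training labels and $\mathbf y^\pm(\tilde z)$;
- a pair $\mu=(\tau^*,\beta^*)$ drawn from $Q_0$, and the number $p=Q_0(\mu)$.

The law $Q_0$ does not involve candidate 1 in group $i$, so the advice is independent of $\zeta$.

Given $\zeta$ and a string $\mathbf e$ with $e_i=1$, a polynomial-size circuit can decide whether the outcome is $\mu$. It runs the learner on the answers recorded in $\tau^*$ and checks that the queries and the guess agree with $\mu$. This check is exact: $\tau^*$ is a genuine transcript, and the oracle with fixed coins gives the same answers to the same queries. The circuit therefore accepts a fraction $Q_1(\mu)$ of these strings.

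Our test rejects if $\beta^*=b_j$. Otherwise it applies (A) to this circuit and $p$.

*Unsatisfiable inputs.* Suppose $\zeta\sim\nu_0^{\otimes N}$. This is the experiment in (5). The task does not depend on $b_j$, so $\Pr(\beta^*\ne b_j)=1/2$. Also,

$$Q_0\{\mu:Q_1(\mu)<Q_0(\mu)/2\}\le2\,\mathrm{TV}(Q_0,Q_1).$$

The test accepts with probability at least $1/2-2/10=3/10$.

*Satisfiable inputs.* Suppose $\zeta\sim\nu_1^{\otimes N}$. A run with $e_i=1$ is now distributed as the original experiment conditioned on $\sigma_j=1$. Acceptance requires $\beta^*\ne b_j$ and $Q_0(\mu)<4Q_1(\mu)$. By (4), its probability is at most

$$\mathbb E\sum_{\mu:\,\beta^*\ne b_j}4Q_1(\mu)=4\Pr(\beta_j\ne b_j\mid\sigma_j=1)\le\tfrac1{10}.$$

The two acceptance probabilities differ by at least $1/5$, and Lemma 5.3 applies. □

### 5.4 Proof of Theorem 5.2

Here the final stage of the predictor may solve hard problems. We show that a narrow first stage must already know which direction of the input to preserve.

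*The tasks.* Let $\delta=10^{-3}$. Choose $\mathbf b\in\{\pm1\}^m$ uniformly. In each example, $\mathbf u$ is uniform on $\{\pm1\}^m$, and we write $Z=\mathbf b\cdot\mathbf u/\sqrt m$. The example is contested exactly when $sZ\ge\delta$.

Let $P_{\mathbf b}$ be this distribution conditioned on $|Z|\le\sqrt\kappa$. The conditioning changes the law of $N$ examples by at most $2Ne^{-\kappa/2}=o(1)$ in total variation.

Apply Lemma 5.4 with $\mathbf v=\mathbf b/(\delta\sqrt m)$ and $\Lambda=\sqrt\kappa/\delta$. For $m\ge K$, the task $P_{\mathbf b}$ is separable with $R^2=4Km$ and $B^2=C_0K^3$, where $C_0$ is an absolute constant. Take $m=\lfloor D/(4C_0K^4)\rfloor$. For small $c$ we have $m\ge K$ and $t+r\le m/50$.

Draw a separate pair $\tilde z\sim\nu_1^{\otimes2}$. For an output with first stage $E$, let $A$ be the quantity in (B) for the map $\mathbf u\mapsto E(\tilde z,\mathbf u)$ and the bit $\chi(\mathbf u)=\operatorname{sign}Z$, with $\operatorname{sign}0=1$.

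*The test.* The advice contains $\mathbf b$, $\tilde z$, the learner's coins, and a sample from the unconditioned distribution with the needed satisfying assignments. The rivals of the uncontested examples are left out, and the input $\zeta$ supplies them. The test guesses $t$ answer bits, runs the learner, and applies (B) to the output. It rejects runs that exceed the time or width bound.

*Unsatisfiable inputs.* Consider first the learner with its true oracle on $P_{\mathbf b}$. Its error is at least half the probability, over $\tilde z$ and uniform $\mathbf u$, that $\delta\le|Z|\le\sqrt\kappa$ and the predicted side differs from $\operatorname{sign}Z$. By the central limit theorem, for large $\kappa$,

$$\mathbb E(1-A)\le2\cdot10^{-3}+\Pr(|Z|<\delta)+2e^{-\kappa/2}\le0.004.$$

So $A\ge0.98$ with probability at least $0.8$. The true answers are among the test's guesses. Hence under $\zeta\sim\nu_0^{\otimes N}$ it accepts with probability at least $0.8-o(1)$.

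*Satisfiable inputs.* If $\zeta\sim\nu_1^{\otimes N}$, all rivals come from $\nu_1$, and the sample is independent of $\mathbf b$. For each fixed guess, the map $E(\tilde z,\cdot)$ is then independent of $\mathbf b$. What remains is a one-way communication bound of gap-Hamming type [Woodruff, 2004], which we need with an exponential tail.

Fix this map, and put

$$\bar{\mathbf u}=\mathbb E[\mathbf u\mid E(\tilde z,\mathbf u)],\qquad\Sigma=\mathbb E\,\bar{\mathbf u}\bar{\mathbf u}^{\top}.$$

Then $0\preceq\Sigma\preceq I$. By Pinsker's inequality and independence of the coordinates of $\mathbf u$, we have $\operatorname{tr}\Sigma\le2r\ln2$.

Suppose $A>0.96$, and let $\psi$ be the best $\pm1$ decoder. For large $m$ we have $\mathbb E|Z|\ge0.7$. Two uses of the Cauchy–Schwarz inequality give

$$\sqrt{\mathbf b^\top\Sigma\mathbf b/m}\ \ge\ \mathbb E[\psi Z]\ \ge\ \mathbb E|Z|-2\sqrt{0.04}\ \ge\ 0.3.$$

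For a standard Gaussian vector $\boldsymbol\xi$, the inequality $\cosh x\le e^{x^2/2}$ gives

$$\mathbb E_{\mathbf b}\,e^{\mathbf b^\top\Sigma\mathbf b/4}
=\mathbb E_{\boldsymbol\xi}\mathbb E_{\mathbf b}\,e^{\boldsymbol\xi^\top\Sigma^{1/2}\mathbf b/\sqrt2}
\le\det(I-\Sigma/2)^{-1/2}\le e^{\operatorname{tr}\Sigma/2}\le2^r.$$

By Markov's inequality, $\Pr_{\mathbf b}(A>0.96)\le2^re^{-0.0225m}$. Summing over the guesses, the test accepts with probability at most $2^{t+r}e^{-0.0225m}=o(1)$. Lemma 5.3 applies. □

### 5.5 Comparison with the Upper Bounds

**Corollary 5.5.** *Assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$, and let $(\Gamma_K)$ be wide.*

*(a) For $D$ and $\varepsilon$ as in Theorem 5.1, a learner with evaluable output that uses MAP calls needs $\Omega(D/(K^{10}\varepsilon))$ of them in the worst case, for infinitely many $K$. On the other hand, $\lceil4D/\varepsilon\rceil$ calls suffice.*

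*(b) For polynomially bounded $D\ge K^6$ and $\varepsilon=10^{-3}$, a learner that makes no calls and outputs a machine with polynomially bounded integer weights needs $\Omega(D/(K^4\log K))$ hidden units in the worst case, for infinitely many $K$. On the other hand, $O(K^2D)$ hidden units suffice.*

*Proof.* Given $\mathbf w\in\mathbb Q^d$ and an integer $M$, the algorithm of Frank and Tardos [1987] finds in polynomial time an integer vector with entries at most $2^{4d^3}M^{d(d+2)}$ in absolute value. Its inner product with every integer vector of $\ell_1$ norm below $M$ has the same sign as that of $\mathbf w$. With $d\le K^2$ and $M=2d+1$, this shortens any MAP call to $O(K^8)$ bits without changing the answer. Part (a) follows from Theorem 5.1 and Section 3.1.

For (b), Equation (2) gives $r=O((K+H)\log K)$. Apply Theorem 5.2 with $t=0$ for the lower bound, and Theorems 3.2 and 4.1 for the upper bound. □

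Theorem 5.1 also explains the threshold in the LMBM bound. Condition (1) includes the single-label flips, so on our tasks a multiple of the target weights has zero LMBM loss. The LMBM has an evaluable output and makes no calls. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, the factor $1/T$ in its generalization bound therefore cannot be replaced by any polynomial in $K$, $n$ and $D$.

## 6 Conclusions and Future Work

On worst-case separable data over wide graphs, and assuming $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$, learning an efficiently computable score takes $D/\varepsilon$ inference calls, up to a polynomial in the number of labels. Surrogate losses, relaxations and polynomially many extra examples cannot lower this. Hidden units do allow training without inference, by enlarging the problem solved at prediction time. At constant error and with polynomially bounded integer weights, about $D$ of them are necessary and sufficient, again up to a polynomial in $K$.

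Three gaps remain. The powers of $K$ in our bounds do not match, so the bounds are sharp only when $D/\varepsilon$ is large compared with $K$. The dependence of the number of hidden units on $\varepsilon$ is not determined. For noisy data, we do not know whether the usual $1/\varepsilon^2$ dependence of the number of calls is necessary.

## References

[Bresler *et al.*, 2014] G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. In *NIPS*, 2014.

[Chandrasekaran *et al.*, 2008] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *UAI*, 2008.

[Chekuri and Chuzhoy, 2016] C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *Journal of the ACM*, 63, 2016.

[Collins, 2002] M. Collins. Discriminative training methods for hidden Markov models. In *EMNLP*, 2002.

[Csiszár, 1984] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12, 1984.

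[Dell and van Melkebeek, 2014] H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *Journal of the ACM*, 61, 2014.

[Devroye *et al.*, 2020] L. Devroye, A. Mehrabian, and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 14, 2020.

[Drucker, 2015] A. Drucker. New limits to classical and quantum instance compression. *SIAM Journal on Computing*, 44, 2015.

[Fortnow and Santhanam, 2011] L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *Journal of Computer and System Sciences*, 77, 2011.

[Frank and Tardos, 1987] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 1987.

[Goldwasser and Sipser, 1986] S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. In *STOC*, 1986.

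[Hinton and Sejnowski, 1983] G. E. Hinton and T. J. Sejnowski. Optimal perceptual inference. In *CVPR*, 1983.

[Hunt *et al.*, 1998] H. B. Hunt III, M. V. Marathe, V. Radhakrishnan, and R. E. Stearns. The complexity of planar counting problems. *SIAM Journal on Computing*, 27, 1998.

[Impagliazzo, 1995] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *FOCS*, 1995.

[Klivans and Meka, 2017] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

[Krentel, 1988] M. W. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences*, 36, 1988.

[Kulesza and Pereira, 2007] A. Kulesza and F. Pereira. Structured learning with approximate inference. In *NIPS*, 2007.

[Miao and Rao, 2009] X. Miao and R. P. N. Rao. Large margin Boltzmann machines. In *IJCAI*, 2009.

[Montanari, 2015] A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 9, 2015.

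[Risteski and Vuong, 2026] A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

[Robertson *et al.*, 1994] N. Robertson, P. Seymour, and R. Thomas. Quickly excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 62, 1994.

[Rosenberg, 1975] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17, 1975.

[Roux and Weare, 2013] B. Roux and J. Weare. On the statistical equivalence of restrained-ensemble simulations with the maximum entropy method. *Journal of Chemical Physics*, 138, 2013.

[Shalev-Shwartz and Singer, 2007] S. Shalev-Shwartz and Y. Singer. A primal-dual perspective of online learning algorithms. *Machine Learning*, 69, 2007.

[Sontag *et al.*, 2010] D. Sontag, O. Meshi, T. Jaakkola, and A. Globerson. More data means less inference: A pseudo-max approach to structured learning. In *NIPS*, 2010.

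[Taskar *et al.*, 2004] B. Taskar, C. Guestrin, and D. Koller. Max-margin Markov networks. In *NIPS 16*, 2004.

[Tsochantaridis *et al.*, 2004] I. Tsochantaridis, T. Hofmann, T. Joachims, and Y. Altun. Support vector machine learning for interdependent and structured output spaces. In *ICML*, 2004.

[Valiant and Vazirani, 1986] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[Vapnik and Chervonenkis, 1974] V. Vapnik and A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, 1974.

[Woodruff, 2004] D. Woodruff. Optimal space lower bounds for all frequency moments. In *SODA*, 2004.
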